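# HOW MANY TERMS OF A U-STATISTIC CAN BE INDEPENDENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviation bounds of Hoeffding and Janson rest on splitting the terms of a sum into mutually independent families. We ask how large such a family can be when the terms come from one symmetric non-constant kernel applied to $n$ i.i.d. variables. For kernels of order 2, the maximum is exactly $\lfloor 3(n-1)/2\rfloor$. For each order $d\ge3$ it is superlinear: a kernel depending on $n$ can have $cn^{(d+2)/4}$ independent terms. We also prove an upper bound of $n^{d/2}$ times a power of $\log n$, and a linear bound for every fixed kernel. For symmetric functions of the triples in a complete graph with i.i.d. vertex labels and i.i.d. edge labels, the maximum over all non-constant kernels has order exactly $n^{5/2}$.

## 1. Introduction

A U-statistic of order $d$ is a sum

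$$X=\sum_{\alpha\in\mathcal A}Y_\alpha,\qquad Y_{\{i_1,\dots,i_d\}}=f(\xi_{i_1},\dots,\xi_{i_d}),\tag{1.1}$$

where $\mathcal A$ consists of the $d$-subsets of $[n]$, the $\xi_i$ are i.i.d. elements of some measurable space, and the kernel $f$ is real-valued and symmetric. Random graphs lead to similar sums with $d=3$ and

$$Y_{\{i,j,k\}}=f(\xi_i,\xi_j,\xi_k,\eta_{ij},\eta_{ik},\eta_{jk}).\tag{1.2}$$

Here the $\eta_{ij}=\eta_{ji}$ are i.i.d. and independent of the $\xi_i$, and the right-hand side is invariant under permutations of $i,j,k$. These are generalized U-statistics in the sense of [13]. The number of triangles in $G(n,p)$ is one of them.

Extending a method of Hoeffding [10], Janson [12, Theorem 2.1] proved that if each $Y_\alpha$ lies in an interval of length 1, then

$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac{2t^2}{\chi^*(\mathcal A)|\mathcal A|}\Bigr),\qquad t>0.\tag{1.3}$$

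Here $\chi^*(\mathcal A)$ is the least total weight of a fractional cover of $\mathcal A$ by sets of mutually independent terms. In practice one uses terms that share no underlying variable. This gives $\lfloor n/d\rfloor$ independent terms in (1.1), and $\chi^*(\mathcal A)=O(n)$ for triangle counts. But overlapping terms can be independent too. In [12, Remark 5.3], three products of random signs show that $\chi^*(\mathcal A)$ can be smaller than the bound from any dependency graph.

Our aim is to find out how far this can go: *how small can $\chi^*(\mathcal A)$ be for a non-constant kernel?* For $d=2$ we find the exact answer, and the largest possible gain over Hoeffding's splitting is asymptotically a factor 3. For $d\ge3$ a fixed kernel can gain an arbitrarily large constant, and a kernel depending on $n$ can gain a power of $n$. We do not determine the best power. For (1.2) we do: the least possible value of $\chi^*(\mathcal A)$ has order $\sqrt n$.

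We have not found this question in the literature. Overlapping terms are a familiar source of pairwise and triplewise independent variables, see [11] and [2]. The standard construction of mutually independent ones, by products of signs, is limited by linear algebra to $n$ terms in (1.1) and $O(n^2)$ terms in (1.2).

Our constructions are closest to the work on *positive graphs* by Antolín Camarena, Csóka, Hubai, Lippner and Lovász [1] and by Conlon, Lee and Versteegen [5]. It was conjectured in [1] that a graph with non-negative density in every real kernel has a mirror symmetry. We need only a weak statement of this kind for partite hypergraphs, and prove it directly. Our upper bounds start from the positivity of even cycles, well known from quasirandomness [4]. The exponent $5/2$ is also the one found by Brown, Erdős and Sós [3] for triple systems without triangulated spheres, and we use their double pyramids. Other borrowed ideas are credited where they appear.

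Section 2 gives the statements and Section 3 the proofs. Examples follow in Section 4, and extensions and an open problem in Section 5.

## 2. Results

**Definitions.** Consider (1.1) or (1.2), with $n\ge d\ge2$. We regard the distributions of the underlying variables as part of the kernel.

- The kernel is *non-constant* if $Y_\alpha$ is not almost surely constant.
- A *sign kernel* takes only the values $\pm1$. It is *finite* if the underlying variables take finitely many values.
- A set $H\subseteq\mathcal A$ is *independent* if the variables $Y_\alpha$, $\alpha\in H$, are mutually independent.
- $m_n(f)$ is the largest size of an independent set.
- $\chi^*(\mathcal A)$ is the minimum of $\sum_jw_j$ over all families of independent sets $H_j$ and weights $w_j\ge0$ with $\sum_jw_j\mathbf 1_{H_j}\ge\mathbf 1_{\mathcal A}$.

Summing the covering condition over $\mathcal A$ gives $\chi^*(\mathcal A)\ge|\mathcal A|/m_n(f)$. Equality is attained by giving equal weights to the images of a largest independent set under all permutations of $[n]$. Thus

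$$\chi^*(\mathcal A)=\binom nd\Big/m_n(f).\tag{2.1}$$

For $d=2$ the subsets of $\mathcal A$ are graphs, and we can say exactly which of them can be independent. Let $\|\cdot\|$ denote the distance to the nearest integer.

**Theorem 2.1.** *Consider (1.1) with $d=2$.*

(i) *For every non-constant kernel, an independent set contains no even cycle.*

(ii) *Let the $\xi_i$ be uniform on $(\mathbb R/\mathbb Z)^2$. Let $f(x,y)=1$ if $\|x_1-y_1\|\ge\|x_2-y_2\|$, and $f(x,y)=-1$ otherwise. Then every graph without even cycles is independent.*

*Consequently, the maximum of $m_n(f)$ over all non-constant kernels is $\lfloor3(n-1)/2\rfloor$.*

No such linear bound holds for higher orders. Below, $c$ and $C$ denote positive constants that depend at most on $d$ and may change between occurrences.

**Theorem 2.2.** *Consider (1.1) with $d\ge3$.*

(i) *For every $n$ there is a finite sign kernel $f$ with mean zero, depending on $n$, such that $m_n(f)\ge cn^{(d+2)/4}$.*

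(ii) *Every non-constant kernel satisfies $m_n(f)\le Cn^{d/2}(\log n)^{9d}$.*

The dependence on $n$ in (i) is necessary. Nevertheless, the difference between $d=2$ and $d\ge3$ remains visible for fixed kernels.

**Theorem 2.3.** *For every fixed non-constant kernel in (1.1), the limit $\gamma(f):=\lim_{n\to\infty}m_n(f)/n$ exists, and $1/d\le\gamma(f)<\infty$. The supremum of $\gamma(f)$ over these kernels is $3/2$ if $d=2$, and $\infty$ if $d\ge3$.*

For (1.2), our upper and lower bounds have the same order.

**Theorem 2.4.** *Consider (1.2).*

(i) *Every non-constant kernel satisfies*
$$\chi^*(\mathcal A)\ge\frac{n-2}{1+\sqrt{3n}}.$$

(ii) *For every $n$ there is a finite sign kernel, depending on $n$, with $\chi^*(\mathcal A)\le C\sqrt n$. It has the form $g(\xi_i,\xi_j,\xi_k)\eta_{ij}\eta_{ik}\eta_{jk}$, where the $\eta_{ij}$ are uniform on $\{-1,1\}$.*

*Consequently, the maximum of $m_n(f)$ over all non-constant kernels is $\Theta(n^{5/2})$.*

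## 3. Proofs

Given a non-constant kernel $f$, fix a Borel set $B$ with $0<\mathbb P(Y_\alpha\in B)<1$. Put $f_0:=\mathbf 1_B(f)-\mathbb P(Y_\alpha\in B)$, and let $Z_\alpha$ be the terms defined by the kernel $f_0$. They are centred, bounded by 1 and not a.s. zero. If $H$ is independent, then

$$\mathbb E\,Z_{\alpha_1}\cdots Z_{\alpha_l}=0\quad\text{whenever }\alpha_1,\dots,\alpha_l\in H\text{ and some }\alpha_i\text{ occurs only once.}\tag{3.1}$$

In the other direction, variables $Y_\alpha$, $\alpha\in H$, with values $\pm1$ are independent and uniform as soon as

$$\mathbb E\prod_{\alpha\in F}Y_\alpha=0\quad\text{for every non-empty }F\subseteq H.\tag{3.2}$$

**Lemma 3.1.** *Let $W$ be a bounded real function on a product of three probability spaces, not a.e. zero. Let $k\ge2$, and choose $\omega$, $x_1,\dots,x_k$ and $y_1,\dots,y_k$ independently from the respective spaces. Then, with $x_{k+1}=x_1$,*
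$$\mathbb E\prod_{i=1}^kW(\omega,x_i,y_i)W(\omega,x_{i+1},y_i)>0.$$

*Proof.* Given $\omega$, the expectation is the sum of the $2k$-th powers of the singular values of the integral operator with kernel $W(\omega,\cdot,\cdot)$. This operator is non-zero with positive probability. □

*Proof of Theorem 2.1.* Part (i) follows from (3.1) and Lemma 3.1 with $W=f_0$.

Let $F$ be a non-empty graph without even cycles. Every 2-connected graph other than a cycle contains three internally disjoint paths with the same ends, and hence an even cycle. Thus each block of $F$ is an edge or an odd cycle. Choose an end block $F_0$, and a vertex $v$ of it such that no other vertex of $F_0$ meets an edge outside $F_0$.

Let $R$ interchange the two coordinates of the torus. For each vertex $u$ of $F_0$, replace $\xi_u$ by $\xi_v+R(\xi_u-\xi_v)$. This preserves the joint distribution of the $\xi_i$. It a.s. changes the sign of $Y_\alpha$ for the odd number of edges $\alpha\in F_0$, and it leaves the other terms in $F$ unchanged. Hence (3.2) holds, which proves (ii).

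Finally, a block with $b$ vertices has at most $3(b-1)/2$ edges, and the numbers $b-1$ sum to at most $n-1$. The bound $\lfloor3(n-1)/2\rfloor$ is attained by triangles with one common vertex, together with one further edge if $n$ is even. □

We turn to the constructions. A *$d$-graph* $F$ is a finite family of $d$-sets, called edges, and its vertex set $V(F)$ is their union. For a kernel $g$ of type (1.1), write
$$t(F,g):=\mathbb E\prod_{\alpha\in F}g(\xi_\alpha),\qquad \xi_\alpha:=(\xi_i)_{i\in\alpha}.$$

A *colouring* of $F$ is a map $V(F)\to[d]$ that is bijective on every edge, and $F$ is *partite* if it has a colouring. A *reflection* is an automorphism of order 2 that preserves some colouring. If a reflection fixes an edge, then it fixes each vertex of that edge. We call $F$ *paired* if it is non-empty and has a reflection that fixes no edge. We call $F$ *$j$-even* if every $j$-set lies in an even number of edges.

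**Lemma 3.2.** *If a non-empty partite $d$-graph $F$ has no reflection, then $t(F,g)=0$ for some finite sign kernel $g$.*

*Proof.* Let $V=V(F)$. For a colouring $\kappa$ and an edge $\alpha$, let $\alpha^\kappa\in V^d$ list the vertices of $\alpha$ in the order of their colours. For $S\subseteq F$ and an arbitrary array $T:V^d\to\mathbb C$, define
$$z_{\kappa,S}:=\sum_{\phi:V\to V}\ \prod_{\alpha\in S}T(\phi(\alpha^\kappa))\prod_{\alpha\in F\setminus S}\overline{T(\phi(\alpha^\kappa))}.$$
Its complex conjugate is $z_{\kappa,F\setminus S}$.

Suppose that $z_{\kappa,S}$ is real for all $T$. Then $z_{\kappa,S}$ and $z_{\kappa,F\setminus S}$ are the same polynomial in the entries of $T$ and $\overline T$. All coefficients are non-negative, so the monomial given by the identity map in the first polynomial is given by some $\phi$ in the second. This $\phi$ maps $\{\alpha^\kappa:\alpha\in S\}$ onto $\{\alpha^\kappa:\alpha\in F\setminus S\}$, and conversely. It therefore preserves $\kappa$ and is onto $V$. So $\phi$ is an automorphism that interchanges $S$ and $F\setminus S$. Its order is even, and one of its powers is a reflection, a contradiction.

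Thus each $\operatorname{Im}z_{\kappa,S}$ is a non-zero polynomial in the real and imaginary parts of the entries of $T$. Fix $T$ such that none of the numbers $z_{\kappa,S}$ is real.

For $k\ge1$, give $\Omega=[d]\times V^k$ the uniform distribution. Define a real symmetric kernel $g_k$ on $\Omega$ by
$$g_k\bigl((1,x_1),\dots,(d,x_d)\bigr):=2\operatorname{Re}\prod_{l=1}^kT(x_{1l},\dots,x_{dl}),$$
and let $g_k=0$ when two arguments have the same first coordinate. Writing $2\operatorname{Re}a=a+\bar a$ on every edge and expanding, we obtain
$$t(F,g_k)=|\Omega|^{-|V|}p_k,\qquad p_k:=\sum_{\kappa,S}z_{\kappa,S}^k.$$

The sum is non-empty because $F$ is partite. The rational function $\sum_{k\ge0}p_ks^k=\sum_{\kappa,S}(1-z_{\kappa,S}s)^{-1}$ therefore has poles, and none of them is real. By Pringsheim's theorem [7, Theorem IV.6], a power series with non-negative coefficients and radius of convergence $\rho\in(0,\infty)$ is singular at $\rho$. Hence $p_k<0$ for some $k\ge1$. After scaling, we have a kernel $g'$ on a finite space $\Omega$ with $|g'|\le1$ and $t(F,g')<0$.

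Next, assign independent signs to the $d$-element multisets in $\Omega\times[N]$, with means given by the values of $g'$ at their projections to $\Omega$. This is a random sign kernel $g$, for the uniform distribution. As $N\to\infty$, the $\xi_v$, $v\in V$, are distinct with probability tending to 1, so the mean of $t(F,g)$ tends to $t(F,g')$. Hence some finite sign kernel $g$ has $t(F,g)<0$.

Finally, add a new point of probability $\theta$ to the space, scale the other probabilities by $1-\theta$, and let $g=1$ whenever the new point is one of its arguments. Then $t(F,g)$ is continuous in $\theta$, negative at 0 and equal to 1 at 1. So it vanishes for some $\theta$. □

We combine these kernels by tensor products, and use products of signs to dispose of the subsets that are not even. Both devices also appear in [5].

**Lemma 3.3.** *Let $j\in\{1,2\}$, and let $H$ be a partite $d$-graph with no paired $j$-even subset. Let the $\eta_J$, indexed by $j$-sets, be independent uniform signs, independent of the $\xi_i$. Then there is a finite sign kernel $g$ such that the variables*
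$$Y_\alpha=g(\xi_\alpha)\prod_{J\subseteq\alpha,\ |J|=j}\eta_J,\qquad\alpha\in H,$$
*are independent.*

*Proof.* Let $F\subseteq H$ be non-empty and $j$-even, and suppose that it has a reflection $\tau$. Let $F'$ be the non-empty set of edges that $\tau$ moves, and consider a $j$-set $J$. If $\tau$ moves a point of $J$, then every edge of $F$ containing $J$ belongs to $F'$. Otherwise $\tau$ matches in pairs the edges of $F'$ that contain $J$. Thus $F'$ is $j$-even and paired, contrary to the assumption.

By Lemma 3.2, each non-empty $j$-even $F\subseteq H$ therefore has a finite sign kernel $g_F$ with $t(F,g_F)=0$. Let $\xi_i$ have one independent coordinate for each such $F$, and let $g$ be the product of the $g_F$, each applied to its own coordinate. Since $t(F,\cdot)$ is multiplicative under such products, (3.2) holds for the $j$-even sets $F$. For every other $F$ it holds because some $\eta_J$ occurs an odd number of times. □

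*Proof of Theorem 2.2(i).* Take $d$ disjoint sets of size $\lfloor n/d\rfloor$ in $[n]$. Form $H$ by keeping each of their transversals independently with probability $p=\varepsilon n^{1/2-3d/4}$.

Consider a paired 1-even $d$-graph with $2r$ edges and $v$ vertices. All its degrees are at least 2, so $v\le dr$. There are at most $2^vv^{v/2}$ involutions of a $v$-set. Hence the vertex set and the reflection can be chosen in at most
$$\binom nv2^vv^{v/2}\le\Bigl(\frac{2en}{\sqrt v}\Bigr)^{v}\le\Bigl(\frac{2en}{\sqrt v}\Bigr)^{dr}$$
ways. One edge from each of the $r$ orbits can be chosen in at most $(ev^d/r)^r$ ways. Since $1/r\le d/v$, the expected number of these $d$-graphs in $H$ is at most

$$\bigl(Cn^dv^{d/2-1}p^2\bigr)^r.\tag{3.3}$$

As $v\le n$, this is at most $(C\varepsilon^2)^r$. The sum over $r\ge1$ and $v\le dr$ is less than $1/2$ when $\varepsilon$ is small. Moreover, $|H|$ is binomial, so $|H|\ge cn^{(d+2)/4}$ with probability tending to 1.

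For large $n$ we may thus apply Lemma 3.3 with $j=1$ to a $d$-graph of this size, taking $(\xi_i,\eta_{\{i\}})$ as the $i$-th variable. For bounded $n$, use a product of uniform signs and decrease $c$. □

For the upper bound we need cycles in hypergraphs. Let $V_1,\dots,V_s$ be disjoint subsets of $[n]$, where $n\ge3$, and let $K\subseteq V_1\times\dots\times V_s$. Write $K_P$ for the projection of $K$ to the coordinates in $P\subseteq[s]$.

For proper subsets $P,Q$ of $[s]$, a *$(P,Q)$-cycle* is a cyclic sequence $\alpha_1,\dots,\alpha_{2k}$ in $K$, with $k\ge2$, such that:

- $\alpha_{2i-1}$ and $\alpha_{2i}$ agree on $P$, for every $i$;
- $\alpha_{2i}$ and $\alpha_{2i+1}$ agree on $Q$, for every $i$;
- the only agreements in any coordinate are those forced by these two conditions.

We record two properties of such a cycle.

(a) If $I\subseteq[s]$ is contained in neither $P$ nor $Q$, then the restrictions of the $\alpha_i$ to $I$ are distinct. Indeed, a coordinate outside $P$ can agree only at positions $2i,2i+1$, and a coordinate outside $Q$ only at positions $2i-1,2i$.

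(b) Let $h$ be a bounded function of $s$ variables whose integral over the variables outside $P\cup Q$ is not a.e. zero. Then $\mathbb E\prod_ih(\xi_{\alpha_i})>0$. To see this, integrate out those variables and apply Lemma 3.1 to the three groups $P\cap Q$, $Q\setminus P$ and $P\setminus Q$.

The walk count in the next proof is Janzer's method [14], with degree weights as in Kim, Lee, Liu and Tran [15].

**Lemma 3.4.** *For every $s$ there is a constant $C_s$ such that the following holds with $L=(C_s\log n)^{3s}$. If $K\ne\emptyset$ and $|K|\ge L(|K_{P_0}|+|K_{Q_0}|)$, then $K$ contains a $(P,Q)$-cycle of length at most $C_s\log n$, for some proper subsets $P\supseteq P_0$ and $Q\supseteq Q_0$ of $[s]$.*

*Proof.* Put $k=\lceil\log(2n^s)\rceil$, $\theta=1/(50sk^3)$ and $\lambda=4^{s+1}/\theta$. Choose $C_s$ so that $L\ge2\lambda^s$ and $2k\le C_s\log n$. The assumption implies that $P_0$ and $Q_0$ are proper.

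For $P\subsetneq[s]$, a *$P$-cluster* is a set of $\lambda^{s-|P|}$ elements of $K$ that agree on $P$, such that in each other coordinate no value is taken by more than a fraction $1/\lambda$ of them. We call these other coordinates *free*.

Any subset of $K$ with at least $\lambda^s|K_{P_0}|$ elements contains a $P$-cluster with $P\supseteq P_0$: take a maximal proper $P\supseteq P_0$ on which some $\lambda^{s-|P|}$ of its elements agree. So a family of disjoint clusters of this kind covers all but at most $\lambda^s|K_{P_0}|$ elements of $K$. Form a second family in the same way from $Q_0$. At least half of $K$ is covered by both families. Hence, for some $P$ and $Q$, at least $4^{-s}|K|/2$ elements lie in both a $P$-cluster of the first family and a $Q$-cluster of the second.

Regard these elements as the edges of a bipartite multigraph whose nodes are the clusters. Repeatedly delete any node whose current degree is less than $4^{-s-1}$ times the size of the cluster. Fewer than $4^{-s}|K|/2$ edges are lost, so some remain. At each remaining node, any given value of a free coordinate occurs on at most a fraction $\theta$ of the edges.

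Give an edge from $x$ to $y$ the weight $(\deg x\deg y)^{-1/2}$, and give a walk $\omega$ the product $w(\omega)$ of its edge weights. Let $A$ be the weighted adjacency matrix and put $h_j=\operatorname{tr}A^j$. The matrix $A$ is symmetric, has at most $2n^s$ rows and has the eigenvalue 1. Thus $h_{2k}\ge1$, and Hölder's inequality gives $h_{2k-2}\le(2n^s)^{1/k}h_{2k}\le eh_{2k}$.

Suppose that a closed walk $\alpha_1,\dots,\alpha_{2k}$ has an agreement that is not forced. Choose one whose two positions are at the least cyclic distance. After a rotation and possibly a reversal, the positions are 1 and $j$, where $2\le j\le k+1$. The coordinate concerned is free at the node $x$ between $\alpha_1$ and $\alpha_2$, since otherwise positions 2 and $j$ would give a closer unforced agreement. So the total weight of these walks is at most $4kD$, where $D$ is the weight of the closed walks in which $\alpha_1$ agrees with one of $\alpha_2,\dots,\alpha_{k+1}$ in a coordinate free at $x$.

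Let $\omega=(\alpha_2,\dots,\alpha_{k+1})$ run from $x$ to $y$, and let $z$ be the other end of $\alpha_1$. Given $\omega$, there are at most $sk\theta\deg x$ admissible choices of $\alpha_1$. With all sums taken over admissible pairs $(\omega,\alpha_1)$, we have
$$D=\sum\frac{w(\omega)A^{k-1}(y,z)}{\sqrt{\deg x\deg z}}.$$
The Cauchy–Schwarz inequality gives
$$D^2\le\sum\frac{w(\omega)A^k(x,y)}{\deg x}\cdot\sum\frac{w(\omega)A^{k-1}(y,z)^2}{A^k(x,y)\deg z}\le sk\theta h_{2k}\cdot h_{2k-2},$$
because the weights of the walks $\omega$ from $x$ to $y$ sum to $A^k(x,y)$. Hence $4kD\le(16e/50)^{1/2}h_{2k}<h_{2k}$. Some closed walk of length $2k$ therefore has only forced agreements. After a rotation it is a $(P,Q)$-cycle. □

*Proof of Theorem 2.2(ii).* Let $H$ be independent. A random partition of $[n]$ gives a partite $K\subseteq H$ with $|K|\ge d^{-d}|H|$. Choose $L\le C(\log n)^{6d}$ large enough for Lemma 3.4 to apply to all $s\le2d$.

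By (a), (b) and (3.1), $K$ has no $(P,Q)$-cycle with $P\cup Q=[d]$. Therefore

$$|K|\le L(|K_{P_0}|+|K_{Q_0}|)\qquad\text{whenever }P_0\cup Q_0=[d].\tag{3.4}$$

For even $d$, take $|P_0|=|Q_0|=d/2$, and we are done.

For odd $d$ we pass to pairs of edges, as is usual for even covers; compare [16] and [8]. Split $\{2,\dots,d\}$ into equal halves $I_1$ and $I_2$, and apply (3.4) to $\{1\}\cup I_1$ and $\{1\}\cup I_2$. Interchanging the halves if necessary, we obtain $K'\subseteq K$ with $|K'|\ge|K|/(2L)$, whose elements are determined by their coordinates in $\{1\}\cup I_1$. We may assume that $|K'|\ge2n$.

At least $|K'|^2/(2n)$ ordered pairs $(\alpha,\beta)$ of distinct elements of $K'$ agree in coordinate 1. Keep those that agree exactly on the most frequent set $J$, where $1\in J\subsetneq[d]$. Choose $U\subseteq[n]$ at random, and keep only the pairs with $\alpha\setminus\beta\subseteq U$ and $\beta\setminus\alpha\subseteq[n]\setminus U$. For some $U$, the unions $\alpha\cup\beta$ form a partite family $\widehat K$ with $2d-|J|$ coordinates and
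$$|\widehat K|\ge8^{-d}|K'|^2/(2n).$$
Let $\widehat I_1$ and $\widehat I_2$ be the sets of coordinates of $\widehat K$ that come from $I_1$ and $I_2$. Each has at most $d-1$ elements.

Suppose that $|\widehat K|\ge2Ln^{d-1}$. Lemma 3.4 gives a $(P,Q)$-cycle $(\alpha_i\cup\beta_i)_i$ with $P\supseteq\widehat I_1$ and $Q\supseteq\widehat I_2$. Only coordinate 1 can lie outside $P\cup Q$.

Put $h=f_0(\xi_\alpha)f_0(\xi_\beta)$. For fixed values of the variables in $J\setminus\{1\}$, view $f_0$ as the kernel of an operator $G$ from functions of the variables outside $J$ to functions of variable 1. The integral of $h$ over variable 1 is the kernel of $G^*G$, which is non-zero whenever $G$ is. So neither this integral nor $h$ itself is a.e. zero, and (b) gives
$$\mathbb E\prod_iZ_{\alpha_i}Z_{\beta_i}>0.$$

On the other hand, $1\notin P$, because the coordinates in $\{1\}\cup\widehat I_1$ determine an element of $\widehat K$. Also, $Q$ omits a coordinate of $\alpha$ or of $\beta$. By (a), either the $\alpha_i$ are distinct or the $\beta_i$ are distinct. No $\alpha_i$ equals a $\beta_j$, by the choice of $U$. This contradicts (3.1).

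Hence $|K'|^2\le CLn^d$, and $|H|\le CL^{3/2}n^{d/2}$. □

*Proof of Theorem 2.3.* The union of independent sets on disjoint vertex sets is independent. So $m_n(f)$ is superadditive, and $m_n(f)/n$ converges to its supremum, which is at least $1/d$. The claims about $\sup_f\gamma(f)$ now follow from Theorems 2.1 and 2.2(i). It remains to show that $\gamma(f)<\infty$.

Let $\mu$ be the law of $\xi_1$. There is a probability measure $\nu$ with bounded density, say $d\nu/d\mu\le M$, such that $\theta:=\int f_0\,d\nu^d\ne0$. Otherwise we could take densities proportional to $\sum_is_i\mathbf 1_{B_i}$ and extract the coefficient of $s_1\cdots s_d$. By symmetry, $f_0$ would then integrate to zero over every box $B_1\times\dots\times B_d$, and so vanish a.e. Changing the sign of $f_0$ if necessary, assume that $\theta>0$.

Let $H$ be independent with $|H|=m\ge1$, and put $S=\sum_{\alpha\in H}Z_\alpha$. Under $\nu^n$ we have $S\le m$ and $\mathbb ES=\theta m$, so $S\ge\theta m/2$ with probability at least $\theta/2$. Under $\mu^n$, Hoeffding's inequality for independent variables therefore gives
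$$M^{-n}\theta/2\le\mathbb P(S\ge\theta m/2)\le e^{-\theta^2m/2}.$$
Thus $m=O(n)$, with a constant depending on $f$. □

For Theorem 2.4 we must count paired 2-even 3-graphs. We do this by cutting them open into polygons.

A *gluing* of a polygon with $\ell$ labelled sides is a partial matching of the sides, together with one of the two possible identifications for each matched pair. Let $b$ be the number of unmatched sides, and let $u$ be the number of classes into which the corners are identified. We call $w=2u-b$ the *index* of the gluing. Counting gluings by Gaussian matrix moments is a classical device, see Harer and Zagier [9].

**Lemma 3.5.** *There are at most $C^\ell\ell^{(\ell-w)/2}$ gluings of index $w$.*

*Proof.* Let $G$ be an $\ell\times\ell$ matrix of independent standard normal variables, and put $M_{ij}=(G_{ij}+G_{ji})/\sqrt2+\ell^{-1/2}$. The covariance of $M_{ij}$ and $M_{kl}$ is $\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Wick's formula therefore gives
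$$\mathbb E\operatorname{tr}M^\ell=\sum_{\text{gluings}}\ell^{u-b/2}=\sum_{\text{gluings}}\ell^{w/2}.$$
The operator norm satisfies $\mathbb P(\|G\|_{\rm op}\ge2\sqrt\ell+t)\le e^{-t^2/2}$ for $t>0$ [6, Theorem II.13]. Since $\|M\|_{\rm op}\le\sqrt2\|G\|_{\rm op}+\sqrt\ell$, the left-hand side is at most $(C\sqrt\ell)^\ell$. □

**Lemma 3.6.** *There are families $\mathcal F_r$ and $\mathcal G_r$, $r\ge1$, of 3-graphs on $[n]$ with the following properties.*

(i) *Each member of $\mathcal F_r$ has $2r$ edges, and $|\mathcal F_r|\le C^rn^{r+2}$.*

(ii) *Each member of $\mathcal G_r$ has $r$ edges, and $|\mathcal G_r|\le C^rn^{r/2+2}$.*

(iii) *Every paired 2-even 3-graph on $[n]$ contains a member of one of these families.*

*Proof.* It suffices to consider paired 2-even 3-graphs $F$ that are minimal under inclusion. Let $|F|=2r$. Fix a reflection $\tau$ without fixed edges, and a colouring that it preserves. By minimality, no non-empty proper $\tau$-invariant subset of $F$ is 2-even.

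Assign to each orbit $\{\alpha,\tau\alpha\}$ the vector that counts, modulo 2, how often the orbit covers each pair in $[n]$. Any $r-1$ of these vectors are linearly independent over $\mathbb F_2$. Hence

$$\ell:=r+2\le\binom n2+3\le n^2.\tag{3.5}$$

*The polygon.* For each colour $a$ we define a fixed-point-free involution $\pi_a$ of $F$ that commutes with $\tau$, such that $\alpha$ and $\pi_a\alpha$ share their two vertices of colours other than $a$. Let $J$ be a pair with these two colours. If $\tau J=J$, let $\pi_a=\tau$ on the edges containing $J$. Otherwise match the edges containing $J$ arbitrarily, and transfer the matching to $\tau J$ by $\tau$.

An orbit of the group generated by $\pi_1,\pi_2,\pi_3$ and $\tau$ is 2-even and $\tau$-invariant, so this group is transitive on $F$. We can therefore choose representatives $\alpha_1,\dots,\alpha_r$ of the $\tau$-orbits such that each $\alpha_i$ with $i>1$ equals $\pi_a\alpha_j$ for some $a$ and some $j<i$. Take an abstract triangle for each $\alpha_i$, and join them along the corresponding $r-1$ sides. The result is a triangulated polygon with $\ell$ sides. Give a corner that represents the vertex $v$ the label $(v,\tau v)\in[n]^2$. The triangulation and the labels determine $F$.

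*The gluing.* Consider a side of the polygon that lies in $\alpha_i$, opposite to the colour $a$. If $\pi_a\alpha_i=\tau\alpha_i$, leave the side unmatched. Both its ends then have *diagonal* labels, of the form $(v,v)$.

Otherwise $\pi_a\alpha_i$ is $\alpha_j$ or $\tau\alpha_j$ for some $j\ne i$. The side of $\alpha_j$ opposite to $a$ is then also a side of the polygon. Match the two sides, identifying corners of equal colour. Call the match *twisted* if $\pi_a\alpha_i=\tau\alpha_j$. Identified corners have equal labels at an untwisted match, and reversed labels at a twisted one.

There are at most $4^r$ triangulations and at most $2^\ell$ choices of twists. Given these and the gluing, one label in each class of corners determines the others. Every corner meets two sides, so the identifications arrange each class as a path or a cycle. Each path accounts for two ends of unmatched sides. There are thus exactly $b$ paths, and their labels are diagonal. The number of labellings is therefore at most $n^{2(u-b)+b}=n^w$.

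*The count.* The gluing turns the perimeter into a connected multigraph with $u$ vertices and $(\ell+b)/2$ edges. So $w\le\ell+2$, with equality exactly when this multigraph is a tree. Also, $w\equiv\ell\pmod2$. This leaves three cases.

First, suppose that $w\le\ell$. By Lemma 3.5 and (3.5), there are at most $C^\ell n^{\ell-w}$ gluings of index $w$. Multiplying by $n^w$ and summing over $w$, we get at most $C^rn^{r+2}$ possibilities for $F$. Put them in $\mathcal F_r$.

In the other two cases the multigraph is a tree, and there are at most $C^\ell$ gluings. A closed walk in a tree uses each edge an even number of times, so $b=0$ and $u=r/2+2$.

Second, suppose that we have a tree and some match is twisted. The twisted matches form a non-empty forest, which has at least two leaves. Going round the cycle of corners at such a leaf reverses the label exactly once, so the label is diagonal. There are then at most $n^{w-2}=n^{r+2}$ labellings. Put these $F$ in $\mathcal F_r$ too.

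Third, suppose that we have a tree and no match is twisted. Then all corners in a class represent the same vertex. So there are at most $C^rn^{r/2+2}$ possibilities for the subset $\{\alpha_1,\dots,\alpha_r\}$ of $F$. Put these subsets in $\mathcal G_r$. □

*Proof of Theorem 2.4.* We start with (ii). Take three disjoint sets of size $\lfloor n/3\rfloor$, and keep each transversal independently with probability $p=\varepsilon n^{-1/2}$. For small $\varepsilon$, the expected number of members of the families in Lemma 3.6 that appear is at most
$$\sum_{r\ge1}\bigl((C\varepsilon^2)^r+(C\varepsilon)^r\bigr)n^2\le n^2.$$
Delete one edge from each. For large $n$, some outcome leaves a partite 3-graph with at least $cn^{5/2}$ edges and no paired 2-even subset. Now apply Lemma 3.3 with $j=2$, and (2.1). For bounded $n$, take $g=1$ and increase $C$.

For (i), let $H$ be independent and let $a\ne b$ be vertices. We claim that the graph of pairs $xy$ with $axy,bxy\in H$ has no even cycle. Suppose that it has a cycle of length $2k$. Condition on the variables $\xi_x$ and $\eta_{xy}$ of the vertices and edges of the cycle. The products $\prod Z_{axy}$ and $\prod Z_{bxy}$ over its edges are then conditionally independent, with the same conditional mean $\Phi$. By (3.1), $\mathbb E\Phi^2=0$.

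Write each edge of the cycle as $xy$, with $x$ in odd and $y$ in even position. After the conditioning, $Z_{axy}$ is a function $\Gamma_{xy}$ of $(\xi_a,\eta_{ax},\eta_{ay})$. We may assume that the underlying $\sigma$-fields are countably generated. Then the $\Gamma_{xy}$ are identically distributed random elements of a separable $L^1$ space, and they are not a.s. zero. Choose $\Gamma\ne0$ in the support of their law, and note that $|\Gamma|\le1$.

If every $\Gamma_{xy}$ is replaced by $\Gamma$, then $\Phi$ becomes a number $\Phi_0$, which is positive by Lemma 3.1. Put $\delta=\Phi_0/(4k)$. On the event that $\|\Gamma_{xy}-\Gamma\|_1<\delta$ for all $2k$ edges, we have $\Phi\ge\Phi_0/2$. This event has positive probability, by Lemma 3.1 applied to the function
$$W(\xi_x,\xi_y)=\mathbb P\bigl(\|\Gamma_{xy}-\Gamma\|_1<\delta\mid\xi_x,\xi_y\bigr).$$
This contradicts $\mathbb E\Phi^2=0$ and proves the claim.

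Let $D_{xy}$ be the number of edges of $H$ containing the pair $xy$, and let $D=3|H|/\binom n2$ be its average. A graph on $[n]$ without even cycles has at most $3n/2$ edges. By the claim and double counting,
$$\sum_{x<y}\binom{D_{xy}}2\le\binom n2\frac{3n}2.$$
Convexity gives $D(D-1)\le3n$, so $D\le1+\sqrt{3n}$. For a largest $H$, (2.1) gives $\chi^*(\mathcal A)=(n-2)/D$. □

## 4. Examples

**Example 4.1** (Non-degenerate kernels). Suppose that $f(\xi_1,\dots,\xi_d)$ is not independent of $\xi_1$. We can then choose $f_0$ so that $\mathbb E(f_0\mid\xi_1)$ is not a.s. zero. If $\alpha\cap\beta\ne\emptyset$, then
$$\mathbb EZ_\alpha Z_\beta=\mathbb E\bigl(\mathbb E(Z_\alpha\mid\xi_{\alpha\cap\beta})^2\bigr)>0.$$
Hence $m_n(f)=\lfloor n/d\rfloor$, and the estimate of $\chi^*(\mathcal A)$ in [12, (4.2)] is an equality. Any improvement requires each term to be independent of each single argument.

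If that condition holds and $d=2$, then every forest is independent, as one sees by removing leaves. So for $d=2$ the limit $\gamma(f)$ either equals $1/2$ or lies in $[1,3/2]$.

**Example 4.2** (Products of signs). Let $f=\xi_1\cdots\xi_d$, where the $\xi_i$ are uniform signs. A set $H$ is independent exactly when the incidence vectors of its edges are linearly independent over $\mathbb F_2$. For $n>d$, therefore, $m_n(f)=n$ if $d$ is odd and $m_n(f)=n-1$ if $d$ is even. The case $d=2$, $n=3$ is the example with $\chi^*(\mathcal A)=3/2$ in [12, Remark 5.3]. For the kernel in Theorem 2.1(ii), all three terms are independent.

In the same way, the kernel $\eta_{ij}\eta_{ik}\eta_{jk}$ in (1.2) has $m_n(f)=\binom{n-1}2$, the dimension of the cycle space of the complete graph. It thus has $\chi^*(\mathcal A)=n/3$.

**Example 4.3** (Random graphs). In $G(n,p)$ with $0<p<1$, the indicators of two triangles with a common edge are positively correlated. Independent sets therefore consist of edge-disjoint triangles, and $\chi^*(\mathcal A)\ge n-2$. The bound $3n$ in [12, Example 4.3] has the right order.

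Now colour the vertices of $G(n,1/2)$ independently, and count the triples that induce a coloured graph from a given list. Theorem 2.4(ii) provides a finite colour distribution and a list, both depending on $n$, for which $\chi^*(\mathcal A)=O(\sqrt n)$. The list prescribes the parity of the number of edges as a function of the three colours. On a suitable set of at least $cn^{5/2}$ triples, the count is exactly binomial with success probability $1/2$.

## 5. Further remarks

**Remark 5.1.** The terms in our constructions can be given any prescribed distribution, if infinite sample spaces are allowed. Replace each underlying variable by a sequence of independent copies. Each $\alpha$ then receives a sequence of independent uniform signs. Read these as the binary digits of a uniform variable and apply a quantile function. Independent sets remain independent.

**Remark 5.2.** The proofs also treat $k$-wise independence in (1.1). If only subsets with at most $k\le n$ edges matter, then $v\le dk$ in (3.3), and we may take $p=\varepsilon n^{-d/2}k^{1/2-d/4}$. The proof of Lemma 3.3, restricted to these subsets, gives a sign kernel with at least
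$$c\,n^{d/2}k^{-(d-2)/4}$$
terms that are $k$-wise independent and uniform. The proof of Theorem 2.2(ii) uses only $C\log n$ terms at a time. Hence, for $C\log n\le k\le n^{o(1)}$, the largest number of $k$-wise independent terms of a non-constant kernel is $n^{d/2+o(1)}$.

For comparison, the hypergraph Moore bound [8] limits the kernel of Example 4.2 to $n^{d/2}k^{-(d-2)/2}$ such terms, up to logarithmic factors, when $C\log n\le k\le n$.

**Remark 5.3.** Both the common kernel and the exactness of independence are essential to the problem. If the kernel may depend on $\alpha$, then all terms can be independent, since each can read its own coordinate of some $\xi_i$. If approximate independence suffices, a random sign kernel $g$ on an $N$-point space will do. Indeed, for fixed $n$ and each non-empty $F\subseteq\mathcal A$, the mean of $t(F,g)^2$ is $O(1/N)$.

**Remark 5.4.** Theorem 2.2 leaves a gap, which for $d=3$ is between the exponents $5/4$ and $3/2$. Suppose that $F$ consists of two copies of a $d$-graph, joined along a vertex set $R$ that contains no edge. Then $t(F,g)$ is the mean square of the conditional expectation, given $\xi_R$, of the product over one copy. It cannot change sign, so the argument of Lemma 3.2 does not apply. Yet it may vanish for a special non-zero $g$. Our lower bound avoids all 1-even configurations of this kind, whereas our upper bound uses only cycles for which vanishing is impossible. We do not know whether either exponent is the true one.
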